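# Reliable inference of drift and growth from cross-sectional data requires a single potential

Claude

*Autonomous unpublished manuscript*

## Abstract

Population snapshots constrain only one combination of the drift $v$ and the growth rate $g$, so any method that reports both must restrict the pair. A standard restriction derives them from one fitness function, $v=\nabla U$ and $g=U$. We ask which other restrictions would serve. Call a class of pairs *reliable* if it can fit every population at every instant, and if the error of the fit is at most a constant times the distance from the truth to the class. On a torus of dimension at least two, we prove that a convex class is reliable if and only if it consists of the pairs $(v_0,g_0)+M(x)(\nabla U,U)$, where $M$ is a fixed, bounded and uniformly positive matrix field. Neither locality nor the existence of a potential is assumed. It follows that the Wasserstein-Fisher-Rao penalty gives the only linear inference rule that is self-consistent, stable and symmetric. Reliable classes that are not convex have the same form to first order at almost every point.

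## 1 Introduction

Sequencing a cell destroys it, so a single-cell time course records how a population changes and not what its members do. A region of state space may fill up because cells move into it, or because the cells already there divide. The density does not say which. Every method that reports both a drift and a growth rate therefore rests on an assumption that separates them.

Zhang, Maddu, Qiu and Chardès [1] meet this difficulty in developing unbalanced probability flow inference (UPFI). They show that drift and growth can be traded against each other even for Ornstein-Uhlenbeck processes. They describe two devices that single out a time-dependent solution. One is a Wasserstein-Fisher-Rao (WFR) penalty. The other is a baseline called the *fitness-ODE*, in which one scalar field $U$ supplies both the drift $\nabla U$ and the growth rate $U$.

Both devices look like convenient choices among many. One could instead use a nonlocal penalty, or tie the growth in one region to the drift in another. In this paper we determine which alternatives tolerate misspecification. Among convex assumptions that can fit all data, the only ones are fitness-ODEs with a state-dependent mobility.

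**Population dynamics with growth.** Cells move on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with drift $v_t$ and a known diffusivity $D_t$, and they proliferate at net rate $g_t$. Their density obeys

$$\partial_t\rho_t-\nabla\cdot\nabla\cdot(D_t\rho_t)=T_{\rho_t}(v_t,g_t),\qquad T_\rho(v,g):=-\nabla\cdot(\rho v)+\rho g. \tag{1}$$

We work in the limit of densely spaced, noiseless snapshots, where $\rho_t$ and the left side of (1) are known. The coefficients may depend freely on time, so each instant is a separate problem: recover $z=(v,g)$ from $\rho$ and $T_\rho z$.

**Problem statement.** A *population* is a smooth positive function $\rho$ on $\mathbb T^d$. A *model class* is any subset $\mathcal C$ of $\mathcal H=L^2(\mathbb T^d;\mathbb R^d\times\mathbb R)$. We say that $\hat z$ *fits* $z$ at $\rho$ if $T_\rho\hat z=T_\rho z$. Errors are measured in mean square over cells:

$$\|z\|_\rho^2=\int(|v|^2+g^2)\,\rho\,dx .$$

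**Definition 1.1.** A class $\mathcal C$ is *reliable* if there is $K\ge1$ such that, for every population $\rho$ and every $z\in\mathcal H$:

- **(R1)** some $\hat z\in\mathcal C$ fits $z$ at $\rho$;
- **(R2)** every such $\hat z$ satisfies $\|\hat z-z\|_\rho\le K\inf_{z'\in\mathcal C}\|z'-z\|_\rho$.

By (R1), the assumption never contradicts the data. By (R2), the inference is exact when the assumption holds and nearly exact when it nearly holds. Weighting $v$ and $g$ differently in the norm changes only $K$. Our problem is to find the reliable classes.

**Related work.** Earlier results establish identifiability for particular classes. When growth is known, the usual assumption is a gradient drift [2, 3], and nonsymmetric mobilities appear in landscape theory [4]. When growth is unknown, existence and uniqueness of the fitness $U$ come from WFR geometry [5, 6] and underlie unbalanced action matching [7] and [1]. Recent work obtains identifiability from autonomy [8, 9], which links different instants and is outside our setting. We know of no earlier result showing that a potential is necessary.

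The closest precedents are finite-dimensional. Csiszár [10] characterises selection rules for linear inverse problems axiomatically, with locality as an axiom. Stewart [11] bounds projections uniformly over diagonal weights. Injectivity for all positive weights is a condition on sign patterns [12], and the cut space of a graph is determined by its supports up to rescaling the edges [13]. These last two facts suggested our theorem, although the proof does not use them. Its final step borrows Mañé's action potential from Lagrangian dynamics [14].

## 2 Methodology

**Fitness models with a mobility.** Write $JU=(\nabla U,U)$. The fitness-ODE class is $\mathcal F=\{JU:U\in H^1(\mathbb T^d)\}$. A *mobility* is a measurable field $M$ of $(d+1)\times(d+1)$ matrices, not necessarily symmetric, such that for some $0<\lambda\le\Lambda$,

$$|M(x)\zeta|\le\Lambda|\zeta|,\qquad \zeta\cdot M(x)\zeta\ge\lambda|\zeta|^2\qquad\text{for a.e. }x\text{ and all }\zeta .$$

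The classes $z_0+M\mathcal F$ are reliable. This is Céa's classical argument, which also covers nonlinear mobilities. All proofs are in the appendices.

**Proposition 2.1.** *Let $\mathsf M(x,\zeta)\in\mathbb R^{d+1}$ be measurable in $x$, and $\Lambda$-Lipschitz and $\lambda$-strongly monotone in $\zeta$, with $\mathsf M(\cdot,0)\in\mathcal H$. Then $\{\mathsf M(\cdot,JU):U\in H^1\}$ is reliable with $K=1+\Lambda/\lambda$.*

**The classification.** Our main result is the converse.

**Theorem 2.2 (Reliable convex classes).** *Let $d\ge2$. A convex class $\mathcal C$ is reliable if and only if there are $z_0\in\mathcal H$ and a mobility $M$ such that*

$$\mathcal C=\{z_0+M(\nabla U,U):U\in H^1(\mathbb T^d)\}.$$

*The mobility can be chosen with $\Lambda/\lambda$ bounded in terms of $K$ and $d$.*

At a single population, any closed complement of $\ker T_\rho$ satisfies (R1) and (R2). These complements are the graphs of arbitrary bounded operators from $\mathcal F$ to $\ker T_\rho$. The theorem says that requiring one constant for all populations reduces this freedom to a matrix at each point.

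**Where the potential comes from.** The proof has four steps.

1. By duality, the estimates for all $\rho$ become one pointwise estimate. Each element of the class makes a uniformly acute angle with some $J\psi$.
2. This allows elements of the class to be cut along thin slabs and reassembled. In the limit we obtain a way to multiply them by smooth functions, which obeys a product rule.
3. One bounded element generates the whole class under this multiplication. The multiplier is the potential $U$.
4. Testing along curves gives a lower bound for an action. The associated action potential rescales $U$ so that the matrix becomes positive.

**Classes that are not convex.** Without convexity, the same conclusion holds for tangent spaces.

**Theorem 2.3 (General reliable classes).** *Let $d\ge2$ and let $\mathcal C$ be reliable. For $y\in\mathcal F$, let $\Phi(y)\in\mathcal C$ be the fit of $y$ at $\rho=1$. Then $\Phi$ is a bi-Lipschitz bijection from $\mathcal F$ to $\mathcal C$, and it is Gâteaux differentiable outside a Gaussian null set. At every point of differentiability, the range of the derivative is $M\mathcal F$ for some mobility $M$.*

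## 3 Results

**Symmetric classes and the choice of regulariser.** The isometries of $\mathbb T^d$ are generated by translations and signed permutations of the coordinates. They act on $v$ as a vector field and on $g$ as a scalar.

**Corollary 3.1.** *Let $d\ge2$. The reliable convex classes that are invariant under isometries are exactly $\{(\alpha\nabla U,U):U\in H^1\}$, with $\alpha>0$.*

The WFR penalty is presented in [1] as one possible regulariser. When a quadratic regulariser selects a unique exact fit, that fit depends linearly on the data. The next result covers all linear rules, whether or not they come from a regulariser.

**Corollary 3.2 (Uniqueness of the WFR rule).** *Let $d\ge2$. For each population let $\Pi_\rho:\mathcal H\to\mathcal H$ be linear, and assume:*

- *(a) $\Pi_\rho z$ fits $z$ at $\rho$, and depends on $z$ only through $T_\rho z$;*
- *(b) $\Pi_{\rho'}\Pi_\rho=\Pi_\rho$ for all $\rho,\rho'$;*
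- *(c) $\|\Pi_\rho z\|_\rho\le K\|z\|_\rho$, with $K$ independent of $\rho$ and $z$.*

*Then $\Pi_\rho z$ is the fit of $z$ in a fixed class $M\mathcal F$. If the rule is also equivariant under isometries, there is $\alpha>0$ such that $\Pi_\rho z$ minimises $\int(|v|^2+\alpha g^2)\rho$ among all fits.*

Condition (b) is a self-consistency check. If one simulates the inferred dynamics on another population and repeats the inference, the same dynamics should come back.

**Growth that depends on velocity.** The classification gives exact thresholds in examples. For $\eta\in\mathbb R^d$, let

$$\mathcal C_\eta=\{(\nabla U,\;U+\eta\cdot\nabla U):U\in H^1\}.$$

**Proposition 3.3.** *In every dimension, $\mathcal C_\eta$ has the form $M\mathcal F$ if and only if $|\eta|<2$. Hence for $d\ge2$ it is reliable if and only if $|\eta|<2$. For $d=1$ it is reliable for every $\eta$.*

In particular, Theorem 2.2 is false on the circle.

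**Identifiability alone is not enough.** Uniqueness of the fit, without the uniform bound, does not force locality.

**Proposition 3.4.** *Let $a\in\mathbb T^d\setminus\{0\}$. The class $\{(\nabla U,\,U+\frac12U(\cdot+a)):U\in H^1\}$ contains exactly one fit of every $z$ at every population, but it is not reliable.*

## 4 Discussion

The link between drift and growth in the fitness-ODE cannot be removed by choosing a better convex class. Under the symmetry assumption of Corollary 3.1, every fit satisfies $v\cdot\nabla g\ge0$, so cells are always inferred to drift towards faster growth. This is consistent with the report in [1] that the fitness-ODE reverses the expected growth pattern of blood progenitors.

To avoid this bias within our framework, one must supply prior knowledge through $z_0$ and $M$. The other option is to leave the framework, for example by adopting an assumption that the data can contradict. Autonomy, which [1] recommends, is such an assumption.

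Our results concern exact densities on a torus, with a diffusivity that does not depend on the unknown drift. They say nothing about sampling error. For nonconvex classes we obtain only the first-order structure, and we do not know whether Proposition 2.1 lists all reliable classes when $d\ge2$.

## A General results for reliable classes

### A.1 Reduction to subspaces

A *weight* is a measurable function bounded above and below by positive constants. For a weight $\rho$, let $P_\rho$ be the orthogonal projection onto the closed subspace $\mathcal F$ for the inner product $\langle\cdot,\cdot\rangle_\rho$. We have

$$\langle T_\rho z,\psi\rangle=\langle z,J\psi\rangle_\rho\qquad(\psi\in H^1).$$

So $\hat z$ fits $z$ exactly when $P_\rho\hat z=P_\rho z$, and $T_\rho:\mathcal F\to H^{-1}$ is an isomorphism.

*Proof of Proposition 2.1.* The map $U\mapsto T_\rho\mathsf M(\cdot,JU)$ from $H^1$ to $H^{-1}$ is Lipschitz and strongly monotone. It is therefore bijective, by the Browder–Minty theorem. Let $\hat z=\mathsf M(\cdot,J\hat U)$ be the fit, let $z'=\mathsf M(\cdot,JU')$, and put $y=J(\hat U-U')$. Then

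$$\lambda\|y\|_\rho^2\le\langle\hat z-z',y\rangle_\rho=\langle z-z',y\rangle_\rho .$$

Hence $\|\hat z-z'\|_\rho\le\Lambda\|y\|_\rho\le(\Lambda/\lambda)\|z-z'\|_\rho$. The triangle inequality gives (R2). ∎

Let $0<k<1$. A closed subspace $\mathcal C\subset\mathcal H$ is *$k$-admissible* if $P_1\mathcal C=\mathcal F$ and

$$\operatorname{dist}_\rho(w,\mathcal F)\le k\|w\|_\rho\quad\text{for all }w\in\mathcal C\text{ and all populations }\rho. \tag{2}$$

**Theorem A.1.** *If $d\ge2$, every $k$-admissible subspace equals $M\mathcal F$ for a mobility with $\Lambda/\lambda\le C(k,d)$.*

*Proof of Theorems 2.2 and 2.3, given Theorem A.1.* Let $\mathcal C$ be reliable, let $z_1,z_2\in\mathcal C$, and put $w=z_2-z_1$. Then $z_1$ fits $z=z_1+(I-P_\rho)w$, and $z_2-z=P_\rho w$. So (R2) gives

$$\|(I-P_\rho)w\|_\rho\le K\|P_\rho w\|_\rho .$$

Thus all differences of elements of $\mathcal C$ satisfy (2) with $k=K/\sqrt{1+K^2}$. Together with (R1), this shows that $P_1:\mathcal C\to\mathcal F$ is a bi-Lipschitz bijection. Its inverse is $\Phi$.

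If $\mathcal C$ is convex, $\Phi$ preserves convex combinations and is therefore affine. Then $\mathcal C$ is a translate of a $k$-admissible subspace, and Theorem A.1 applies. The converse is Proposition 2.1.

In general, a Lipschitz map between separable Hilbert spaces has a bounded linear Gâteaux derivative outside a Gaussian null set [15]. Any such derivative $L$ of $\Phi$ satisfies $P_1L=I$, so its range is closed and projects onto $\mathcal F$. Inequality (2) passes to limits of difference quotients. The range is thus $k$-admissible. ∎

From here to the end of Appendix C, $\mathcal C$ is $k$-admissible and $\kappa=\sqrt{1-k^2}$. Positive constants $c,C$ depend only on $k$ and $d$. Pointwise statements hold almost everywhere. The hypothesis $d\ge2$ is first needed in Lemma B.5.

### A.2 Pointwise comparison

**Lemma A.2.** *For every weight $\rho$, inequality (2) holds, $P_\rho\mathcal C=\mathcal F$, and $\operatorname{dist}_\rho(y,\mathcal C)\le k\|y\|_\rho$ for all $y\in\mathcal F$. Moreover, $\mathcal C$ is reliable.*

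*Proof.* Let $\rho_n\to\rho$ a.e. be mollifications. Along a subsequence $P_{\rho_n}w\rightharpoonup y\in\mathcal F$, and then $\sqrt{\rho_n}(w-P_{\rho_n}w)\rightharpoonup\sqrt\rho\,(w-y)$. Lower semicontinuity gives (2) for $\rho$. Equivalently, $\|P_\rho w\|_\rho\ge\kappa\|w\|_\rho$ on $\mathcal C$.

The operators $T_{1-s+s\rho}:\mathcal C\to H^{-1}$, $0\le s\le1$, are therefore uniformly bounded below. They are affine in $s$, and the one at $s=0$ is onto. By the method of continuity all of them are onto, so $P_\rho\mathcal C=\mathcal F$.

The adjoint of the isomorphism $P_\rho:\mathcal C\to\mathcal F$ is the orthogonal projection of $\mathcal F$ onto $\mathcal C$. It has the same lower bound $\kappa$, which gives the third claim. Finally, if $\hat z\in\mathcal C$ fits $z$ and $z'\in\mathcal C$, then $\kappa\|\hat z-z'\|_\rho\le\|P_\rho(z-z')\|_\rho$. This gives (R2). ∎

**Lemma A.3.** *Every $w\in\mathcal C$ has a* comparison potential*, meaning $\psi\in H^1$ with*

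$$|w-J\psi|\le k|w|\quad\text{pointwise}. \tag{3}$$

*Likewise, for every $y\in\mathcal F$ there is $w\in\mathcal C$ with $|y-w|\le k|y|$ pointwise.*

*Proof.* Consider the convex set

$$\mathcal K=\{f\in L^1:\ f\ge|w-y|^2\text{ for some }y\in\mathcal F\}.$$

It is closed. Indeed, if $f_n\to f$, the corresponding $y_n$ are bounded, and a weak limit $y$ satisfies $\int_S|w-y|^2\le\int_Sf$ for every measurable $S$.

Suppose $k^2|w|^2\notin\mathcal K$. By Hahn–Banach, some $\rho\in L^\infty$ satisfies $\inf_{f\in\mathcal K}\int\rho f>k^2\int\rho|w|^2$. Since $\mathcal K$ is stable under adding nonnegative functions, $\rho\ge0$. The strict inequality survives adding a small positive constant to $\rho$, and it then contradicts Lemma A.2. The second claim follows by exchanging $\mathcal C$ and $\mathcal F$. ∎

Note that (3) gives $|J\psi|\le2|w|$, so $J\psi$ vanishes wherever $w$ does.

Fix a countable dense $\mathbb Q$-linear subspace $\mathcal C_0\subset\mathcal C$. Then

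$$\{w(x):w\in\mathcal C_0\}\ \text{ is dense in }\mathbb R^{d+1}\text{ for a.e. }x. \tag{4}$$

To see this, let $W_x$ be the closure of this set. It is a subspace, and each $w\in\mathcal C$ takes values in it a.e. Apply the second part of Lemma A.3 to $J\psi$, for all trigonometric polynomials $\psi$ with rational coefficients. It gives $\operatorname{dist}(\zeta,W_x)\le k|\zeta|$ for a dense set of vectors $\zeta$. Hence $W_x^\perp=0$.

### A.3 Splitting and extension

Write $\mathcal C^S$ and $\mathcal F^S$ for the subspaces of elements that vanish outside $S$. By Lemma A.3, in any weighted norm, every element of either space lies within relative distance $k$ of the other space. The orthogonal projections between them are mutually adjoint and bounded below, so they are isomorphisms.

**Lemma A.4.**

*(i) Let $S$ be a finite union of disjoint closed sets $S_j$. If $w\in\mathcal C^S$, then $1_{S_j}w\in\mathcal C$ for each $j$.*

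*(ii) Let $\Omega\subset S$ be open, let $\rho$ be a weight, and let $L\ge1$. Suppose that $E:H^1(\Omega)\to H^1(\mathbb T^d)$ is a linear extension operator with $JE\psi\in\mathcal F^S$ and $\|JE\psi\|_\rho\le L\|J\psi\|_{\rho1_\Omega}$. Then every $w\in\mathcal C$ agrees on $\Omega$ with some $\tilde w\in\mathcal C^S$ such that $\|\tilde w\|_\rho\le CL\|w\|_{\rho1_\Omega}$.*

*Proof.* (i) Smooth cutoffs show that $\mathcal F^S=\bigoplus_j\mathcal F^{S_j}$. The projection onto $\mathcal F^S$ is injective on $\mathcal C^S$, and it already maps $\bigoplus_j\mathcal C^{S_j}$ onto $\mathcal F^S$. So these two spaces coincide.

(ii) Choose $\delta=\delta(k)\in(0,1)$ with $k':=k\sqrt{1+\delta^2}<1$. Put $\sigma=\rho(1_\Omega+\delta^2L^{-2}1_{\Omega^c})$ and $Y=JH^1(\Omega)$. For $y=J\psi\in Y$, let $Gy$ be the $\sigma$-orthogonal projection of $JE\psi$ onto $\mathcal C^S$. Since $\|JE\psi\|_\sigma\le\sqrt{1+\delta^2}\,\|y\|_{\rho1_\Omega}$, we have

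$$\|Gy-y\|_{\rho1_\Omega}\le k'\|y\|_{\rho1_\Omega},\qquad\|Gy\|_\rho\le2L\delta^{-1}\|y\|_{\rho1_\Omega}.$$

Let $R$ be restriction to $\Omega$ followed by $\rho$-orthogonal projection onto $Y$. Then $\|RG-I\|\le k'$, so we may set $\tilde w=G(RG)^{-1}Rw$. This has the required bound. Also $R(\tilde w-w)=0$, so (3) applied to $\tilde w-w$ gives $\|\tilde w-w\|_{\rho1_\Omega}\le k\|\tilde w-w\|_{\rho1_\Omega}$. Thus $\tilde w=w$ on $\Omega$. ∎

## B Construction of the potential

We identify $\xi\in\mathbb R^d$ with $(\xi,0)\in\mathbb R^{d+1}$, and write $e_0=(0,1)$. We use three elementary facts in $L^2$, where $q\in\mathbb Z^d\setminus\{0\}$.

- **(W1)** If $a_n\rightharpoonup a$, $b_n\rightharpoonup b$ and $|a_n|\le b_n$, then $|a|\le b$.
- **(W2)** If $\beta$ is bounded and 1-periodic, then $\beta(nq\cdot x)f\rightharpoonup f\int_0^1\beta$.
- **(W3)** If $f$ vanishes wherever $nq\cdot x$ lies, modulo 1, in a given interval, then $\|f\|_{L^2}\le n^{-1}\|\partial_{q/|q|}f\|_{L^2}$.

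### B.1 The product rule

**Lemma B.1.** *For each $i$ and each $w\in\mathcal C$, there is a unique $h\in\mathcal H$ such that $\chi w+\chi'h\in\mathcal C$ for all smooth periodic $\chi=\chi(x_i)$. It is given by $h=N_iw$, where $N_i$ is a matrix field with $|N_i|\le C$.*

*Proof.* *Uniqueness.* Suppose that $\chi'h\in\mathcal C$ for all such $\chi$. Let $\beta\ge0$ be smooth and 1-periodic, with mean one and support in $(0,\frac12)$ modulo 1. The function $\beta(nx_i)-\beta(nx_i-\frac12)$ is a derivative. So Lemma A.4(i) gives $w_n=\beta(nx_i)h\in\mathcal C$.

The comparison potentials $\psi_n$ of $w_n$ are bounded in $H^1$, and they tend to zero in $L^2$ by (W3). Hence $J\psi_n\rightharpoonup0$. Now (3), (W1) and (W2) give $|h|\le k|h|$, so $h=0$.

*Existence.* Fix a population $\rho$. Take $\epsilon=1/(4n)$ so small that $\rho$ varies by at most a factor 2 over distances $2\epsilon$. Let

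$$\Omega=\{\operatorname{dist}(x_i,4\epsilon\mathbb Z)<\epsilon/2\},\qquad S=\{\operatorname{dist}(x_i,4\epsilon\mathbb Z)\le3\epsilon/2\}.$$

Reflection followed by a cutoff gives an extension operator with $L=C/\epsilon$. Let $\tilde w$ be given by Lemma A.4(ii).

Let $a(x)$ and $b(x)$ be the points of $4\epsilon\mathbb Z$ and $2\epsilon+4\epsilon\mathbb Z$ nearest to $x_i$, so that $|a-b|=2\epsilon$. The field $\tilde w$ is supported on disjoint closed slabs on which $a$ is constant. The field $w-\tilde w$ is supported on disjoint closed slabs on which $b$ is constant. By Lemma A.4(i), $\mathcal C$ contains

$$\chi(a)\tilde w+\chi(b)(w-\tilde w)=\chi(b)w+\big(\chi'(x_i)+O(\epsilon)\big)h_\epsilon,\qquad h_\epsilon=(a-b)\tilde w .$$

We have $\|h_\epsilon\|_\rho\le C\|w\|_\rho$. Any weak limit $h$ of $h_\epsilon$ has the required property and the same bound.

*Locality.* By uniqueness, $h$ is linear in $w$ and does not depend on $\rho$. The bound holds for every population, so $|h|\le C|w|$ pointwise. By (4), the assignment $w(x)\mapsto h(x)$ for $w\in\mathcal C_0$ extends to a linear map $N_i(x)$ of norm at most $C$. By density, $h=N_iw$ for all $w\in\mathcal C$. ∎

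Put $N(\xi)=\sum_i\xi_iN_i$, and define

$$\chi\star w=\chi w+N(\nabla\chi)w .$$

**Lemma B.2.** *Let $q\in\mathbb Z^d\setminus\{0\}$ and $\xi=q/|q|$. Suppose that $\chi\star\mathcal C\subset\mathcal C$ for every smooth periodic function $\chi$ of $q\cdot x$. Then for each $w=(v,g)\in\mathcal C$ there is $u\in L^2$ with*

$$|g-u|\le k|w|,\qquad|\partial_\tau u|\le2|w|\ \text{ for unit }\tau\perp\xi,\qquad|N(\xi)w-u\xi|\le k|N(\xi)w|. \tag{5}$$

*Proof.* Let $\chi$ be a smooth 1-periodic function that rises from 0 to 1 on $[0,\frac14]$, equals 1 on $[\frac14,\frac12]$, falls to 0 on $[\frac12,\frac34]$, and vanishes on $[\frac34,1]$. Put $\omega=\chi(\cdot+\frac14)$ and $\beta=-\omega'1_{[1/4,1/2]}$, extended periodically. Both $\beta$ and $\omega\chi'$ are nonnegative with mean one. A subscript $n$ on these functions or their derivatives means evaluation at $nq\cdot x$.

Let $\psi_n$ be a comparison potential of

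$$w_n=\chi_nw+n\chi_n'N(q)w\in\mathcal C,$$

and put $u_n=\beta_n\psi_n$. On the support of $\beta_n$ we have $w_n=w$. Therefore $|\beta_ng-u_n|\le k\beta_n|w|$ and $|\partial_\tau u_n|\le2\beta_n|w|$. A subsequential weak limit $u$ satisfies the first two inequalities in (5).

Next, multiply (3) for $w_n$ by $\omega_n/n$:

$$\big|\omega_n\chi_n'N(q)w-n^{-1}\omega_nJ\psi_n\big|\le k\,\omega_n\chi_n'|N(q)w|+2|w|/n. \tag{6}$$

The function $\psi_n$ vanishes where $nq\cdot x\in[\frac34,1]$ modulo 1. Hence $\omega_n'\psi_n=-u_n$, and

$$J(n^{-1}\omega_n\psi_n)=n^{-1}\omega_nJ\psi_n-u_nq .$$

The right side is bounded in $L^2$ by (6). The left side then tends weakly to zero by (W3). Thus $n^{-1}\omega_nJ\psi_n\rightharpoonup uq$, and the weak limit of (6) gives the last inequality in (5). ∎

**Lemma B.3.** *We have $N_iN_j=0$ for all $i,j$, and $\chi\star\mathcal C\subset\mathcal C$ for all $\chi\in C^\infty(\mathbb T^d)$.*

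*Proof.* Let $i\ne j$, and let $\chi$ be the profile from the last proof. The elements $w_n=(n^{-1}\chi(nx_j))\star w$ of $\mathcal C$ are bounded in $L^2$ and vanish where $nx_j\in[\frac34,1]$. Apply Lemma B.2 to them with $q=e_i$. It gives functions $u_n$ with

$$|u_n|\le2|w_n|,\qquad|\partial_ju_n|\le2|w_n|,\qquad(1-k)|N_iw_n|\le|u_n| .$$

By (W3), $u_n\to0$ in $L^2$. Hence $\chi'(nx_j)N_iN_jw\to0$ in $L^2$, and so $N_iN_jw=0$.

If $\chi$ and $\tilde\chi$ both depend only on $x_i$, then

$$\chi'\tilde\chi'N_i^2w=\chi\star(\tilde\chi\star w)-(\chi\tilde\chi)\star w\in\mathcal C .$$

Uniqueness in Lemma B.1 gives $\tilde\chi'N_i^2w=0$ for all $\tilde\chi$. By (4), all the products $N_iN_j$ vanish.

It follows that $\chi\star(\tilde\chi\star w)=(\chi\tilde\chi)\star w$ for arbitrary smooth functions. So products of functions of one variable preserve $\mathcal C$. Their span is dense in $C^1$, and $\mathcal C$ is closed. ∎

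### B.2 A generator of the class

For $\zeta\in\mathbb R^{d+1}$, define a function of $x$ by

$$m(\zeta)=\min_{\xi\in\mathbb R^d,\ |\xi|=1}\ \xi\cdot N(\xi)\zeta .$$

It is $C$-Lipschitz in $\zeta$, and $m(0)=0$.

**Lemma B.4.** *Let $w\in\mathcal C$, and let $u_i$ be given by Lemma B.2 with $q=e_i$. Then*

$$m(w)\ge c\,u_i\ \text{ where }u_i>0,\qquad u_i\ge c\,m(w)\ \text{ where }m(w)>0 .$$

*Moreover, $m(e_0)\ge c$.*

*Proof.* Lemma B.2 now applies to every $q$. Fix a typical $x$, and put $\Theta\xi=N(\xi)w(x)$ and $B(\xi)=\xi\cdot\Theta\xi$. By (5) and the density of rational directions,

$$|B(\xi)|\ge\kappa|\xi||\Theta\xi|\qquad(\xi\in\mathbb R^d). \tag{7}$$

Also by (5),

$$(1-k)|\Theta e_i|\le|u_i|\le2|\Theta e_i|,\qquad u_iB(e_i)\ge(1-k)|\Theta e_i|^2 .$$

So $u_i$ and $B(e_i)$ have the same sign and comparable size. This proves the second inequality of the lemma.

For the first, suppose that $B(e_i)>0$. If $\Theta\xi_0=0$ with $\xi_0\ne0$, then by (7) the affine function $r\mapsto(e_i+r\xi_0)\cdot\Theta e_i$ is unbounded and has no zero. That is impossible, so $\Theta$ is injective. By (7), $B$ is then positive definite. For unit $\xi$ and $r=\kappa/4$,

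$$2B(\xi)+2r^2B(e_i)=B(\xi+re_i)+B(\xi-re_i)\ge\kappa(1-r)\,2r|\Theta e_i| .$$

Hence $B(\xi)\ge\kappa^2B(e_i)/8$, which proves the first inequality.

Finally, $u_i\ge g-k|w|$. Letting $w(x)$ approach $e_0$, as (4) allows, gives $m(e_0)\ge c$. ∎

**Lemma B.5.** *There is $w_0\in\mathcal C$ with $|w_0|\le C$ and $m(w_0)\ge c$.*

*Proof.* Choose $\delta\in(0,1)$ and $c_0>0$ such that $m(\zeta)\ge c_0$ whenever $|\zeta-e_0|\le2\delta$. By (4), almost every point $x^*$ is an $L^2$ Lebesgue point of some $w^*\in\mathcal C_0$ with $|w^*(x^*)-e_0|<\delta$. Fix such a pair. Tile the torus by cubes $Q'$ of side $\epsilon=1/n$, with $n$ large and one cube $Q$ centred at $x^*$.

*Extension from $Q$.* For $\psi\in H^1(Q)$ with mean $\bar\psi$, extend $\psi-\bar\psi$ by reflection, cut it off inside $3Q$, and add $\bar\psi$. By Poincaré's inequality, this operator satisfies $\|JE\psi\|_{L^2(Q')}\le C\|J\psi\|_{L^2(Q)}$ for every $Q'$.

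Let $\pi$ be a probability vector on the cubes. Apply Lemma A.4(ii) with $S=\mathbb T^d$ and

$$\rho=1_Q+\sum_{Q'}(\pi_{Q'}+n^{-d})1_{Q'} .$$

It gives $\tilde w\in\mathcal C$, equal to $w^*$ on $Q$, with $\sum_{Q'}\pi_{Q'}\int_{Q'}|\tilde w|^2\le C\epsilon^d$.

The extensions of $w^*|_Q$ form an affine space, and the integrals are convex functions on it. Since $\pi$ is arbitrary, separation in $\mathbb R^{n^d}$ yields a single extension $w^\epsilon\in\mathcal C$ with

$$\int_{Q'}|w^\epsilon|^2\le C\epsilon^d\quad\text{for every }Q'. \tag{8}$$

After enlarging $C$, this holds for every translate $Q'$ of $Q$.

*Propagation of positivity.* Let $u_i$ be the functions associated with $w^\epsilon$ in Lemma B.4. Given $j$, choose $i\ne j$, which is possible because $d\ge2$. For $|s|\le r$, (5) and (8) give

$$\int_{Q'}|u_i(x+se_j)-u_i(x)|\,dx\le Cr\epsilon^d .$$

Suppose that $m(w^\epsilon)\ge a>0$ outside a fraction $\theta$ of $Q'$. Then Lemma B.4 and Markov's inequality show that $m(w^\epsilon)\ge ca$ outside a fraction $\theta+Cr/a$ of $Q'+se_j$.

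On $Q$ itself we may take $a=c_0$ and $\theta=o(1)$ as $\epsilon\to0$. Now move once along each axis. On every cube $Q+y$ with $|y|_\infty\le r$, we get $m(w^\epsilon)\ge c_1$ outside a fraction $\theta\le o(1)+Cr$. By (8), for each unit $\xi$, the average of $\xi\cdot N(\xi)w^\epsilon$ over such a cube is at least

$$c_1(1-\theta)-C\sqrt\theta .$$

Fix $r=r(k,d)$ so that this exceeds $c_1/2$ for small $\epsilon$. A weak limit $w\in\mathcal C$ of $w^\epsilon$ then satisfies $|w|\le C$ on $\mathbb T^d$, and $m(w)\ge c_1/2$ on $x^*+(-r,r)^d$.

*Gluing.* Choose finitely many points $x^*_l$ close to a fine grid, with corresponding elements $w_l$. Take a smooth partition of unity $\chi_l$ subordinate to the cubes $x_l^*+(-r,r)^d$, and put $w_0=\sum_l\chi_l\star w_l$. By Lemma B.3, $w_0\in\mathcal C$ and $N(\xi)w_0=\sum_l\chi_lN(\xi)w_l$. Thus $m(w_0)\ge c_1/2$. ∎

**Lemma B.6.** *For any $w_0$ as in Lemma B.5, define a matrix field by $A(\xi,r)=N(\xi)w_0+rw_0$. Then $|A|,|A^{-1}|\le C$ and $\mathcal C=A\mathcal F$. If $A(\xi,1)=\gamma e_0$ at a point, then $\gamma\ge c$ there.*

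*Proof.* By Lemma B.3,

$$e_1\cdot N_1A(\xi,r)=r\,e_1\cdot N_1w_0. \tag{9}$$

This gives $|r|\le C|A(\xi,r)|$. Then $c|\xi|\le|N(\xi)w_0|\le C|A(\xi,r)|$, so $A^{-1}$ is bounded. The last claim also follows from (9), because $c\le e_1\cdot N_1e_0\le C$.

For smooth $U$ we have $AJU=U\star w_0\in\mathcal C$. By density, $A\mathcal F\subset\mathcal C$. The operator $U\mapsto T_1AJU$ is in divergence form with bounded coefficients. Its principal part is uniformly elliptic, since $m(w_0)\ge c$. It is therefore Fredholm of index zero from $H^1$ to $H^{-1}$.

It is injective, because $T_1$ is injective on $\mathcal C$ and $A$ is invertible. So it is onto. Using once more that $T_1$ is injective on $\mathcal C$, we obtain $\mathcal C=A\mathcal F$. ∎

## C Positivity of the mobility

The matrix $A$ need not be positive. We correct this by multiplying the potential by a suitable function.

For a velocity $p\in\mathbb R^d$, define $y(x,p)\in\mathbb R^d$, $\gamma(x,p)\in\mathbb R$ and a Lagrangian $\mathcal L$ by

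$$A(x)(y,1)=(p,\gamma),\qquad\mathcal L(x,p)=p\cdot y(x,p)+\gamma(x,p).$$

The upper-left block of $A$ is uniformly elliptic. Hence $y$ and $\gamma$ are well defined and affine in $p$, with bounded coefficients, and $p\mapsto y$ is a bijection. By Lemma B.6, $\gamma(x,0)\ge c$, and the three quantities $|(p,\gamma)|^2$, $1+|p|^2$ and $1+|y|^2$ are comparable.

A *path* is a continuous, piecewise affine map $s\mapsto x_s$ from an interval $[0,T]$ to $\mathbb T^d$.

**Lemma C.1.** *There is $c_*=c_*(k,d)>0$ such that almost every translate of any injective path satisfies*

$$\int_0^T\mathcal L(x_s,\dot x_s)\,ds\ge c_*\int_0^T(1+|\dot x_s|^2)\,ds-C .$$

*Proof.* Call a point *good* if it is a Lebesgue point of $A$ at which the bounds above hold. By Fubini, for almost every translate, $x_0$ is good and $x_s$ is good for a.e. $s$. Along such a translate put

$$\zeta_s=(\dot x_s,\gamma(x_s,\dot x_s)),\qquad G_s=\exp\int_0^s\gamma,\qquad Z_s=\exp\int_0^s\mathcal L .$$

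Fix $\tau>0$ with $x_\tau$ good. There are smooth functions $\phi_n$ on $\mathbb T^d$ such that

$$\phi_n(x_0)=0,\quad\nabla\phi_n(x_0)=y(x_0,0),\quad\nabla\phi_n(x_\tau)=0,\quad\nabla\phi_n(x_s)\to y(x_s,\dot x_s)\ \text{ in }L^2(0,\tau).$$

To construct them, approximate $y(x_s,\dot x_s)$ by smooth functions $Y_n(s)$ that equal $y(x_0,0)$ near $0$ and vanish near $\tau$ and near the corners. For small $\nu\perp\dot x_s$, set

$$\phi_n(x_s+\nu)=\int_0^sY_n\cdot\dot x\;+\;Y_n(s)\cdot\nu .$$

This is affine near the ends and constant near the corners. Since the path is injective, it defines a smooth function on a thin neighbourhood of the path, which we cut off.

Let $w=AJ(e^{\phi_n})\in\mathcal C$, and let $\psi$ be a comparison potential. Denote mollification by a subscript $\delta$. By (3), $|w_\delta-J\psi_\delta|\le k|w|_\delta$ everywhere. Therefore

$$G_\tau\psi_\delta(x_\tau)-\psi_\delta(x_0)=\int_0^\tau G_s\,\zeta_s\cdot J\psi_\delta(x_s)\,ds\ \ge\int_0^\tau G_s\big(\zeta_s\cdot w_\delta(x_s)-k|\zeta_s|\,|w|_\delta(x_s)\big)ds .$$

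The field $w$ is bounded, and $w_\delta\to w$ and $|w|_\delta\to|w|$ at good points. Also $w(x_0)=\gamma(x_0,0)e_0$. Letting $\delta\to0$ gives

$$2G_\tau|w(x_\tau)|\ge(1-k)\gamma(x_0,0)+\int_0^\tau G_s\big(\zeta_s\cdot w(x_s)-k|\zeta_s||w(x_s)|\big)ds .$$

As $n\to\infty$, we have $G_se^{\phi_n(x_s)}\to Z_s$ uniformly and $G_sw(x_s)\to Z_s\zeta_s$ in $L^2(0,\tau)$. Since $|w(x_\tau)|\le Ce^{\phi_n(x_\tau)}$, we obtain

$$CZ_\tau\ge I(\tau):=c+(1-k)\int_0^\tau Z_s|\zeta_s|^2ds .$$

By continuity this holds for every $\tau$. Hence $I'\ge c_*(1+|\dot x|^2)I$ almost everywhere. Integrating and using $CZ_T\ge I(T)$ proves the lemma. ∎

Let $\mathcal L_\delta$ be the mollification of $\mathcal L$ in $x$, and define the action of a path by

$$\mathcal S_\delta=\int_0^T\big[\mathcal L_\delta(x_s,\dot x_s)-c_*(1+|\dot x_s|^2)\big]ds .$$

**Lemma C.2.** *Every path has $\mathcal S_\delta\ge-C$.*

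*Proof.* For injective paths, average Lemma C.1 over translates. The action is continuous in the vertices of a path when their times are fixed. We may therefore subdivide a given path and move its vertices into general position. If $d\ge3$, the path is then injective. If $d=2$, it has finitely many self-intersections.

In the second case, consider a simple closed polygon in $\mathbb T^2$. It has a two-sided neighbourhood. Run around it $n$ times, and displace successive vertices to the left, along the angle bisectors, by small and strictly increasing amounts. The result is an injective spiral whose action is arbitrarily close to $n$ times that of the polygon. Since $n$ is arbitrary, the polygon has nonnegative action.

Erasing the first loop of a path therefore does not increase its action. After finitely many erasures the path is injective. ∎

*Proof of Theorem A.1.* Following Mañé's construction, define

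$$f_\delta(x)=-\inf\{\mathcal S_\delta:\ \text{paths ending at }x\}\in[0,C].$$

Appending a segment of velocity $p$ and duration $s$ gives

$$f_\delta(x+sp)-f_\delta(x)+\int_0^s\big[\mathcal L_\delta(x+s'p,p)-c_*(1+|p|^2)\big]ds'\ge0 .$$

Taking $|p|=1$ shows that $f_\delta$ is $C$-Lipschitz. Differentiate at $s=0$, and let $\delta\to0$ along a subsequence. We obtain a $C$-Lipschitz function $f$, with values in $[0,C]$, such that

$$p\cdot\nabla f(x)+\mathcal L(x,p)\ge c_*(1+|p|^2)\qquad\text{for a.e. }x\text{ and all }p .$$

By the definition of $\mathcal L$, this implies that $A(y,1)\cdot(y+\nabla f,1)\ge c(1+|y|^2)$ for all $y$.

Define a matrix field by $H(\xi,r)=e^f(\xi+r\nabla f,\,r)$. Both $H$ and $H^{-1}$ are bounded. By homogeneity and continuity, $A\zeta\cdot H\zeta\ge c|\zeta|^2$ for all $\zeta$. So $M=AH^{-1}$ is a mobility with $\Lambda/\lambda\le C$.

Finally, $HJU=J(e^fU)$, and multiplication by $e^f$ is a bijection of $H^1$. Hence $\mathcal C=A\mathcal F=M\mathcal F$. ∎

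## D Proofs for Section 3

*Proof of Corollary 3.1.* The listed classes are invariant, and they are reliable by Proposition 2.1. Conversely, write $\mathcal C=z_0+\mathcal C'$, where $\mathcal C'$ is admissible and invariant. Averaging a field over the compact group of isometries gives a constant multiple of $e_0$.

By Lemma A.3, some $w\in\mathcal C'$ satisfies $|w-e_0|\le k$. Its average is nonzero, so $e_0\in\mathcal C'$. Averaging $z_0$ then shows that $\mathcal C=\mathcal C'$.

By uniqueness in Lemma B.1, the fields $N_ie_0$ are constant, and they transform like $e_i$ under signed permutations. Hence $N_ie_0=\alpha e_i$, with $\alpha=m(e_0)>0$. Lemma B.6 with $w_0=e_0$ gives $\mathcal C=\{(\alpha\nabla U,U)\}$. ∎

*Proof of Corollary 3.2.* By (b), the maps $\Pi_\rho$ are projections onto a common subspace $\mathcal C$. By (a), $\Pi_\rho z$ is the only fit of $z$ in $\mathcal C$. For $z'\in\mathcal C$ we have $\Pi_\rho z-z=(\Pi_\rho-I)(z-z')$. So (c) shows that $\mathcal C$ is reliable, and Theorem 2.2 gives the first claim.

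Under equivariance, Corollary 3.1 applies. For $(v,g)=(\alpha\nabla U,U)$, the field $(v,\alpha g)=J(\alpha U)$ is $\rho$-orthogonal to $\ker T_\rho$. This is the optimality condition for the WFR energy. ∎

*Proof of Proposition 3.3.* If $|\eta|<2$, then $M(\xi,r)=(\xi,r+\eta\cdot\xi)$ is a mobility with $M\mathcal F=\mathcal C_\eta$.

Conversely, suppose that $\mathcal C_\eta=M\mathcal F$. This space is admissible and contains $e_0$, so $e_0=MJ\phi$ for some $\phi\in H^1$. For $\chi=\chi(x_i)$, it contains both

$$MJ(\chi\phi)=\chi e_0+\chi'\phi Me_i\qquad\text{and}\qquad\chi e_0+\chi'(e_i+\eta_ie_0).$$

Uniqueness in Lemma B.1 gives $\phi Me_i=e_i+\eta_ie_0$. In particular, $1/\Lambda\le\phi\le1/\lambda$. For $\zeta=J\phi+\phi\xi$ we obtain

$$0<\zeta\cdot M\zeta=\phi\big(|\xi|^2+\xi\cdot(\eta+\nabla\log\phi)+1\big)\qquad\text{for all }\xi .$$

Thus $|\eta+\nabla\log\phi|<2$ almost everywhere. Averaging over the torus gives $|\eta|<2$.

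Now let $d=1$ and $w=(U',U+\eta U')$. Let $x_0$ minimise $|U|$, and put $U_0=U(x_0)$. On $[x_0,x_0+1]$, set

$$\psi=e^{-\eta(x-x_0)}(U-U_0)+\epsilon U_0 .$$

This defines an element of $H^1(\mathbb T^1)$, and

$$w\cdot J\psi=e^{-\eta(x-x_0)}\big[U'^2+U(U-U_0)\big]+\epsilon U_0U+\epsilon\eta U_0U' .$$

We have $U(U-U_0)\ge0$ and $U_0U\ge U_0^2$. For small $\epsilon=\epsilon(\eta)>0$, it follows that $w\cdot J\psi\ge c_\eta|w|^2$ and $|J\psi|\le C_\eta|w|$. This gives (2) for some $k<1$. The operator $U\mapsto-U''+\eta U'+U$ is onto $H^{-1}$, by Fourier series. So $\mathcal C_\eta$ is admissible, and it is reliable by Lemma A.2. ∎

*Proof of Proposition 3.4.* The operator

$$U\mapsto-\nabla\cdot(\rho\nabla U)+\rho\big(U+\tfrac12U(\cdot+a)\big)$$

is Fredholm of index zero from $H^1$ to $H^{-1}$, and the elements of its kernel are smooth. Evaluating the equation at a maximum of $|U|$ shows that the kernel is trivial. So the fit exists and is unique.

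Take a smooth $U\ne0$ supported in a closed ball $S$ that is disjoint from $S-a$. If the class were reliable, Lemma A.4(i) would put $(0,\frac12U(\cdot+a))$ in it. But every element of the class with zero drift has constant growth, which is a contradiction. ∎
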